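# Counterfactual Generation via Near-Optimal Transport: Displacement Replaces Dimension in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for coupling-based counterfactual generation improve as the source–target displacement shrinks. Yet a coupling fitted to samples may need exponentially many observations in the dimension $d$ before it is short. We show that a near-optimal coupling can instead be computed from two regressions: the score of the smoothed source and the smoothed density ratio.

Consider any two compactly supported laws whose $W_2$ distance is at most $\Delta$ times the smoothing level, which is randomized within a constant factor. Our algorithm moves a smoothed source sample to the smoothed target with total variation error $\varepsilon$ and nearly optimal mean-square displacement, using $\operatorname{poly}(d)\exp(O_\varepsilon(1+\Delta^2))$ operations. It requires no log-concavity, isoperimetry, or regularity of the optimal map. A lower bound matches the exponent $\Delta^2$, so the threshold for polynomial resources is $\Delta\asymp\sqrt{\log d}$. A doubly robust ratio estimator gives an end-to-end guarantee from observational data.

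## 1 Introduction

Observational data record outcomes only under the treatments that were actually assigned. Let $C$ be a covariate, $A$ a treatment, and $Y\in\mathbb R^d$ an outcome. For a fixed treatment $a$, the observed law and the counterfactual target are
$$
\mu_0=\int \mathbb P_{Y\mid C=c,A=a}\,d\mathbb P_{C\mid A=a}(c),
\qquad
\mu_1=\int \mathbb P_{Y\mid C=c,A=a}\,d\mathbb P_C(c).
$$
These mixtures share their components, so they can be close even when each is complicated. Dance et al. (2026) therefore generate $\mu_1$ by transporting $\mu_0$.

Guan, Balasubramanian and Kasiviswanathan (2026), henceforth GBK, quantify the benefit. For a coupling with fifth-moment displacement $D_5$ and smoothing $\sigma$, their exact-field Euler sampler with step $h$ has KL error $O(hdD_5^2/\sigma^2+h^2d^2D_5^3/\sigma^3)$.

This bound helps only if a short coupling can be found. GBK fit an entropic plan between empirical measures. Their coupling-replacement bound is of order $n^{-1/(d+2)}$, and their sufficient sample size has an exponent quadratic in $d$. The following familiar example shows that a sharper analysis cannot make empirical couplings short.

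**Example 1.** Let $\mu_0=\mu_1$ be uniform on $\{-1,1\}^d$, and take two independent samples of size at most $e^{d/20}$. By Hoeffding's inequality, with probability at least $1-e^{-d/40}$ every cross-sample pair differs in at least $d/4$ coordinates. Every coupling of the empirical measures then has displacement at least $\sqrt d$, although the optimum is zero.

For sampling, an accurate score suffices for polynomial complexity, whatever the distribution (Chen et al., 2023). We ask when accurate scores also suffice for optimal transport. Our contributions are the following.

- **Near-Optimal Transport in Time Polynomial in the Dimension.** Theorem 1 handles arbitrary smoothed laws. Its cost is exponential in the squared displacement-to-smoothing ratio, polynomial in $d$, and independent of the diameter of the supports. To our knowledge, no earlier algorithm gives such a guarantee. Appendix A compares the closest results.
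- **A Sharp Threshold.** Theorem 2 shows that the dependence on displacement is optimal up to the constant in the exponent, even with a binary confounder and strong overlap.
- **An End-to-End Guarantee.** Theorem 3 learns both inputs from observational data. There is no coupling-replacement term, and the nuisance errors enter only through their product.

Under overlap, rejection sampling from the source already yields the target marginal. The difficulty addressed here is to turn a *given* outcome into a target sample while changing it almost as little as possible. Our results concern complexity: the dependence on $1/\varepsilon$ is exponential, and we do not claim that the algorithm is practical.

## 2 Problem Setup and Method

We first solve an entropic transport problem implicitly, with the source's Langevin diffusion as reference. We then cancel the diffusive motion of the solution, leaving only its net transport. Throughout, $O(\cdot)$ and $\lesssim$ hide universal constants only.

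### 2.1 Gaussian Smoothing and Learned Fields

Let $\mu_0,\mu_1$ be compactly supported laws on $\mathbb R^d$. We are given $\sigma_0>0$ and a bound $D\ge W_2(\mu_0,\mu_1)$, and we put $\Delta=D/\sigma_0$. Before training, draw $\sigma^2\sim\operatorname{Unif}[\sigma_0^2,2\sigma_0^2]$. Define
$$
q_i=\mu_i*\mathcal N(0,\sigma^2I_d),\qquad s=\nabla\log q_0,\qquad r=q_1/q_0 .
$$
The algorithm can evaluate measurable estimates $\widehat s$ and $\widehat r$, whose errors are
$$
\varepsilon_{\rm score}=\sigma\|\widehat s-s\|_{L^2(q_0)},\qquad
\varepsilon_{\rm ratio}=\|\widehat r-r\|_{L^1(q_0)}.
$$
An *operation* is one such evaluation, one elementary real operation, or one scalar random draw.

In Sections 2.2–2.3 we rescale so that $\sigma_0=1$. Let $P_t$ be the semigroup of
$$
dZ_t=\tfrac12s(Z_t)\,dt+dB_t, \tag{1}
$$
and let $R_t(dx,dy)=q_0(dx)P_t(x,dy)$. Compact support makes $s$ Lipschitz, and $R_t$ is symmetric. We never need (1) to mix.

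### 2.2 Implicit Coupling by Local Matching

Let $P$ be a reversible Markov kernel. Given $H\ge1$ and $0<\kappa\le1/10$, set
$$
\gamma=\kappa^2,\quad L=H/\kappa,\quad S=e^{3L},\quad K=S+1,\quad J=\lceil\gamma^{-4}\rceil,
$$
$$
\widetilde r=\max\{\widehat r,\gamma\},\qquad \lambda(y,p)=\gamma e^{-p}/\widetilde r(y).
$$
In each of $J$ rounds, source points are matched greedily to targets proposed by $P$. A target with price $p$ is considered with probability $e^{-p}$, and it can absorb at most $1/\gamma$ times its intended mass. Prices rise where targets are overloaded. The matching is never stored: the following routines simulate only the part relevant to a query.

**Algorithm 1 (Implicit Coupling).** Every call uses fresh randomness. For $\mathsf{Source}$ and $\mathsf{Target}$, the output 1 means "unmatched at time $t$."

- $\mathsf{Price}_j(y)$. Start from $p_1=0$. For $i<j$, put $\xi_i=\{1-\mathsf{Target}_i(y,p_i,S)\}/\gamma-1$, and let $p_{i+1}$ be the projection of $p_i+\gamma L\xi_i/\sqrt J$ onto $[0,L]$. Return $p_j$.
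- $\mathsf{Source}_j(x,t)$. Visit the points $t'$ of a rate-one Poisson process on $[0,t]$ in increasing order. At each, draw $y\sim P(x,\cdot)$ and $p=\mathsf{Price}_j(y)$. With probability $e^{-p}$, call $\mathsf{Target}_j(y,p,t')$, and if it returns 1, stop and return 0. If no point stops the loop, return 1.
- $\mathsf{Target}_j(y,p,t)$. Visit the points $t'$ of a rate-$\lambda(y,p)$ Poisson process on $[0,t]$ in increasing order. At each, draw $x\sim P(y,\cdot)$, and if $\mathsf{Source}_j(x,t')$ returns 1, stop and return 0. If no point stops the loop, return 1.
- $\mathsf{Coin}(x,y)$. Draw $j$ uniformly from $\{1,\dots,J\}$ and take one of four branches.
  - With probability $(1-\kappa)S/K$, draw $t\sim\operatorname{Unif}[0,S]$ and $p=\mathsf{Price}_j(y)$. Return $\operatorname{Bernoulli}(e^{-p})\cdot\mathsf{Source}_j(x,t)\cdot\mathsf{Target}_j(y,p,t)$.
  - With probability $(1-\kappa)/K$, return $\mathsf{Source}_j(x,S)$.
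  - With probability $\kappa/K$, return 1.
  - Otherwise return 0.

Define $F(x,y)=K\,\mathbb E[\mathsf{Coin}(x,y)]$. Proposition 1 in Appendix C shows that $F$ is the density of a nearly entropy-minimizing coupling.

### 2.3 Net-Flux Sampler

Let $1/\delta$ be an integer of order $1/\varepsilon$, with a sufficiently large constant. Run Algorithm 1 with
$$
T=\delta^4,\qquad P=P_T,\qquad H=\Delta^2/T,\qquad \kappa=\delta^2 .
$$
The coupling $FR_T$ is not itself short, because Brownian motion travels a distance of order $\sqrt{Td}$. We remove this motion as follows.

Put $N=\lceil K^{10}\sqrt d\,\rceil^4$, $M=N^{3/4}$, and $\eta=T/N$. Let $Z_0,\dots,Z_{N+M}$ be the stationary chain with kernel $P_\eta$, and define
$$
\Phi=\frac1M\sum_{i=0}^{M-1}F(Z_i,Z_{i+N}),\qquad
\Phi_k(x,y)=\mathbb E[\Phi\mid Z_k=x,Z_{k+1}=y].
$$
To flip a coin with mean $\Phi_k(x,y)/K$, choose $i$ uniformly, run the chain backward from $x$ and forward from $y$, and call $\mathsf{Coin}(Z_i,Z_{i+N})$. By reversibility, generating this pair takes at most two runs of (1).

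**Algorithm 2 (Net-Flux Sampler).** The input is $X$. If $\Delta\le\varepsilon$, return $X$. Otherwise set $X_0=X$ and, for $k=0,\dots,N+M-1$, do the following with $x=X_k$.

1. Repeatedly draw $y\sim P_\eta(x,\cdot)$ and flip a $\Phi_k(x,y)/K$ coin, until the coin shows 1.
2. Estimate $\Phi_k(x,y)$ and $\Phi_k(y,x)$ from $J'=\lceil NK^8\rceil^2$ fresh coins each. Clip both estimates to $[1/K,K]$.
3. Set $X_{k+1}=y$ with probability $(1-\widehat\Phi_k(y,x)/\widehat\Phi_k(x,y))_+$. Otherwise set $X_{k+1}=x$.

Return $\widehat X=X_{N+M}$ if $\|X_{N+M}-X\|\le\Delta/\sqrt\delta$, and return $X$ otherwise. Every run of (1) is implemented by an Euler scheme with $\widehat s$. The algorithm also returns $X$ if it exceeds a preset number of runs. Appendix C.4 specifies that number and the Euler step.

### 2.4 Doubly Robust Field Training

For the observational model we use the conditions of GBK.

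**Assumption 1.** Outcomes lie in $[-1,1]^d$, and $\alpha(c):=1/\mathbb P(A=a\mid C=c)\le1/\pi_{\min}$. An independent auxiliary split supplies $\widehat\alpha\in[0,2/\pi_{\min}]$ and a conditional generator $\widehat{\mathbb P}_{Y\mid C,A=a}$ satisfying
$$
\|\widehat\alpha/\alpha-1\|_{L^2(\mathbb P_C)}\le\varepsilon_\alpha,\qquad
\mathbb E_C\,W_1^2\big(\mathbb P_{Y\mid C,A=a},\widehat{\mathbb P}_{Y\mid C,A=a}\big)\le\varepsilon_{\rm pred}^2 .
$$

Given $n$ observations, write $I_i=\mathbf 1\{A_i=a\}$ and $\widehat\pi=\max\{\pi_{\min},n^{-1}\sum_iI_i\}$. Draw $\widehat Y_i$ from the generator at $C_i$. With independent standard Gaussians $G_i$, put $V_i=Y_i+\sigma G_i$ and $\widehat V_i=\widehat Y_i+\sigma G_i$.

Let $\mathcal U$ and $\mathcal R$ be finite classes of functions on $\mathbb R^d$ with values in $[-1,1]^d$ and $[0,1/\pi_{\min}]$, respectively. Choose $\widehat u\in\mathcal U$ to minimize $\sum_iI_i\|u(V_i)-Y_i\|^2$, and set $\widehat s(x)=(\widehat u(x)-x)/\sigma^2$. Choose $\widehat r\in\mathcal R$ to minimize
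$$
\frac1{n\widehat\pi}\sum_iI_if(V_i)^2-\frac2n\sum_i\Big[f(\widehat V_i)+I_i\widehat\alpha(C_i)\{f(V_i)-f(\widehat V_i)\}\Big]. \tag{2}
$$
This is a doubly robust form of least-squares ratio estimation (Kanamori et al., 2009).

## 3 Displacement-Dependent Transport and End-to-End Guarantees

### 3.1 Near-Optimal Transport

**Theorem 1 (Near-Optimal Transport From Learned Fields).** There is a universal constant $c_0$ with the following property. Let $0<\varepsilon\le1/2$ and
$$
\mathcal B=d^{c_0}\exp\{c_0(1+\Delta^2)\varepsilon^{-22}\}.
$$
Algorithm 2 uses at most $\mathcal B$ operations and always satisfies $\|\widehat X-X\|\le c_0D/\sqrt\varepsilon$.

For all compactly supported $\mu_0,\mu_1$ with $W_2(\mu_0,\mu_1)\le D$, there is a set of *good* smoothing levels that has probability at least $1-\varepsilon$. If $\sigma$ is good, $X\sim q_0$, $\varepsilon_{\rm score}\le1/\mathcal B$, and $\varepsilon_{\rm ratio}\le\varepsilon^4/c_0$, then
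$$
\operatorname{TV}\big(\mathcal L(\widehat X),q_1\big)\le\varepsilon,
\qquad
\big(\mathbb E\|\widehat X-X\|^2\big)^{1/2}\le W_2(q_0,q_1)+\varepsilon D. \tag{3}
$$

**Remark 1 (Scope).** The theorem does not assume overlap. For fixed $\varepsilon$, both the running time and the inverse score accuracy are polynomial in $d$ whenever $\Delta=O(\sqrt{\log d})$. If $\mu_0$ and $\mu_1$ are explicitly given hidden Markov models on $\{-1,1\}^d$, dynamic programming evaluates $s$ and $r$ exactly. The theorem is then an unconditional algorithm for laws that can have $2^d$ modes.

**Remark 2 (Training Pairs).** The pairs $(X,\widehat X)$ have $D_5\le c_0D/\sqrt\varepsilon$. They can therefore serve as the training coupling in GBK, whose sampling bound then depends on the population distance bound $D$.

### 3.2 A Matching Lower Bound

For the lower bound we give the algorithm more information. It receives $X\sim q_0$ and observations $(C_i,A_i,Y_i)$. It may also query estimates of *both* scores and of the ratio at a prescribed list of smoothing levels in $[\sigma_0,\infty)$. At each level, errors are measured as in Section 2.1, each score under its own law. Computation is unrestricted.

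**Theorem 2 (Necessity of the Exponent).** There is a universal $c_1>0$ such that the following holds for all large $d$. Let $\sigma_0=1/(100\sqrt d)$, $\sigma^2\in[\sigma_0^2,2\sigma_0^2]$, and $\Delta\le\sqrt d/3$. Consider an algorithm in either of two settings.

1. $\Delta\ge c_1^{-1}\sqrt{\log d}$, and the numbers of observations, levels, and adaptive queries are at most $e^{c_1\Delta^2}$. All estimates are promised to have error at most $e^{-c_1\Delta^2}$.
2. $\Delta\ge c_1^{-1}$, and there are at most $2^d$ observations and no queries.

Then there are an observational law and admissible estimates for which
$$
\operatorname{TV}\big(\mathcal L(\widehat X),q_1\big)+\mathbb P\big(\|\widehat X-X\|>\sigma_0\sqrt d\big)\ge0.4 .
$$
The law has a binary covariate, propensities in $\{0.1,0.9\}$, outcomes on the unit sphere, and $W_\infty(\mu_0,\mu_1)\le\Delta\sigma_0$.

Here $\sigma_0\sqrt d$ is a fixed fraction of the diameter. An algorithm with marginal error at most $0.1$ therefore improves on independent coupling by at most a constant factor.

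Suppose a single budget bounds both the number of queries and the inverse accuracy of the fields. For fixed $\varepsilon\le0.1$ and $\Delta$ as in the first setting, the budget needed for (3) is $\exp(\Theta(\Delta^2))$. We do not claim a query lower bound for exact fields. The second setting shows that polynomially many samples alone do not suffice, even for constant $\Delta$.

### 3.3 Finite-Sample Field Estimation and End-to-End Guarantee

Let $a_{\rm score}$ be the smallest value of $\varepsilon_{\rm score}$ attainable with $\mathcal U$. Put $a_{\rm ratio}=\min_{f\in\mathcal R}\|f-r\|_{L^2(q_0)}$ and $\ell_n=\log(2n|\mathcal U||\mathcal R|)$.

**Theorem 3 (End-to-End Guarantee).** Under Assumption 1, with probability at least $1-1/n$,
$$
\varepsilon_{\rm score}^2\le a_{\rm score}^2+O\Big(\frac{d}{\pi_{\min}\sigma^2}\sqrt{\frac{\ell_n}n}\Big),\qquad
\varepsilon_{\rm ratio}^2\le a_{\rm ratio}^2+\frac{4\varepsilon_\alpha\varepsilon_{\rm pred}}{\pi_{\min}\sigma}+O\Big(\frac1{\pi_{\min}^3}\sqrt{\frac{\ell_n}n}\Big).
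$$
In particular, suppose that $\sigma$ is good and
$$
a_{\rm score}\le\frac1{2\mathcal B},\qquad
a_{\rm ratio}^2+\frac{4\varepsilon_\alpha\varepsilon_{\rm pred}}{\pi_{\min}\sigma}\le\frac{\varepsilon^8}{2c_0^2},\qquad
\frac n{\ell_n}\ge c_2\,\frac{(1+d/\sigma^2)^2\,\mathcal B^4}{\pi_{\min}^6},
$$
where $c_2$ is a universal constant. Then (3) holds on this event, conditionally on the training data.

For unrestricted nonparametric classes, $\ell_n$ can be exponential in $d$, as Theorem 2 requires. Theorem 3 says that finding the coupling adds no further curse of dimensionality to that of the two regressions.

## 4 Conclusion

Given learned fields, the exponential cost of near-optimal transport is governed by displacement relative to smoothing, and dimension enters only polynomially. We have not determined whether the dependence on $1/\varepsilon$ can be made polynomial, or whether Theorem 1 holds at every smoothing level.

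**AI Use Statement.** This manuscript was written by an AI system. Its proofs have not been refereed or machine-checked.

# Appendix

## A Additional Related-Work Details

The closest algorithmic work is Beigi et al. (2025), who formulate transport of a given sample in time polynomial in its dimension. Their main algorithm needs a product source and attains the Knothe–Rosenblatt cost, which need not be optimal. Theorem 1 allows an arbitrary smoothed source and approaches the optimum, at a cost that depends on $\Delta$.

Statistical analyses of transport maps impose regularity and have dimension-dependent rates (Hütter and Rigollet, 2021). Gaussian smoothing gives parametric rates for empirical measures, with constants that can be exponential in $d$ (Goldfeld et al., 2020).

Accurate scores permit sampling with $\widetilde O(\sqrt d)$ queries (Chen et al., 2026), but this controls only the output marginal. The diffusion flow itself is generally not an optimal map (Lavenant and Santambrogio, 2022). Iterative Schrödinger bridge methods (De Bortoli et al., 2021) fit new fields at every iteration, whereas we use two fixed fields.

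Several ingredients come from earlier work.

- The relation between entropy and the kinetic energy of the net current is classical (see Gentil et al., 2017). Agarwal et al. (2025) relate Langevin kernels to bridges with equal marginals.
- Local simulation of greedy matching is due to Nguyen and Onak (2008). Lemma 2 is a continuum analogue of the average-cost bound of Yoshida et al. (2009).
- The price update is online gradient ascent (Zinkevich, 2003).
- Jumping along the positive part of a net flux goes back to Bell (1984).
- Theorem 2 adapts the random codebooks and masked scores of Xun and Price (2026).

## B Reader's Guide and Proof Roadmap

Theorem 1 follows from four steps.

1. Lemma 1 shows that a coupling with entropy about $W_2^2/(2T)$ relative to $R_T$ exists.
2. Proposition 1 and Lemma 2 show that Algorithm 1 represents a comparable coupling at dimension-free cost.
3. Proposition 2 converts entropy $H_F$ into displacement $\sqrt{2TH_F}$.
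4. Appendix C.4 accounts for simulation and estimation errors.

Write $\nu^u=\nu*\mathcal N(0,uI_d)$ and $\mathcal I(\nu|\nu')=\int\|\nabla\log(d\nu/d\nu')\|^2d\nu$. We use the following known facts.

**(F1) Girsanov** (Léonard, 2012). Consider weak solutions of $dZ=b\,dt+\tau\,dB$ and $dZ=b'\,dt+\tau\,dB$ with the same initial law, where $b'$ is Lipschitz or frozen on a grid. The KL divergence of the first path law from the second is at most $(2\tau^2)^{-1}\mathbb E\int\|b-b'\|^2dt$, with the expectation taken under the first.

**(F2) Smoothing.** For laws with finite second moments and $0<u<u'$,
$$
\tfrac12\int_u^{u'}\mathcal I(\nu^v|\nu'^{\,v})\,dv\le\operatorname{KL}(\nu^u\|\nu'^{\,u})\le\frac{W_2^2(\nu,\nu')}{2u}.
$$
The first inequality follows from the relative de Bruijn identity (Verdú, 2010), and the second from joint convexity.

**(F3) Marginal preservation** (GBK, using Trevisan, 2016). Let $q_t$ be the law of $U_0+t(U_1-U_0)$ plus an independent isotropic Gaussian of fixed positive variance, where $\mathbb E\|U_1-U_0\|^5<\infty$. Let $v_t$ be the conditional mean of $U_1-U_0$ given this sum. Then $dZ_t=(v_t+\frac{\tau^2}2\nabla\log q_t)(Z_t)\,dt+\tau\,dB_t$ has a weak solution with marginals $q_t$.

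**(F4) Score moments** (GBK). For $\sigma\ge1$, we have $\mathbb E_{q_0}\|s\|^4\le d(d+2)$ and $\mathbb E_{q_0}\|\nabla s\|_F^2\le2d(d+3)$.

**(F5) Entropy inequalities.** For bounded $f$ and events $E$,
$$
\int f\,d\pi\le\operatorname{KL}(\pi\|R)+\log\int e^fdR,\qquad
\pi(E)\le\frac{\operatorname{KL}(\pi\|R)+\log2}{\log(1/R(E))}.
$$

## C Proof of Theorem 1

Rescale so that $\sigma_0=1$ and $D=\Delta$. If $\Delta\le\varepsilon$, then (F2) and Pinsker's inequality show that the identity map suffices. Assume henceforth that $\Delta>\varepsilon\ge\delta$ and $\delta\le1/10$.

### C.1 A Comparison Coupling With Small Entropy

**Lemma 1.** Outside a set of $\sigma^2\in[1,2]$ of measure at most $3\delta$, we have $\mathcal I(q_1|q_0)\le\Delta^2/\delta$, and some coupling $\pi^*$ of $q_0,q_1$ satisfies
$$
\sqrt{2T\operatorname{KL}(\pi^*\|R_T)}\le W_2(q_0,q_1)+3\delta\Delta .
$$
In particular, $\operatorname{KL}(\pi^*\|R_T)\le H$.

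*Proof.* The function $w(u)=W_2(\mu_0^u,\mu_1^u)$ is nonincreasing and at most $\Delta$. Put $u_j=1+j\delta^2$.

For $u=\sigma^2\in[u_j,u_{j+1})$, let $(U_0,U_1)$ optimally couple $\mu_0^{u_{j-1}}$ and $\mu_1^{u_{j-1}}$. Let $q_{t,u}$ be the law of
$$
U_0+t(U_1-U_0)+\sqrt{u-u_{j-1}}\,G .
$$
This path joins $q_0$ to $q_1$. By (F2), $\int_{u_j}^{u_{j+1}}\mathcal I(q_{t,u}|q_{0,u})\,du\le\Delta^2/\delta^2$.

Sum this over the $\delta^{-2}$ intervals, telescope $w$, and apply (F2) to $\mu_0,\mu_1$. These three steps give, respectively,
$$
\int_1^2\!\!\int_0^1\mathcal I(q_{t,u}|q_{0,u})\,dt\,du\le\frac{\Delta^2}{\delta^4},\quad
\int_1^2\{w(u_{j(u)-1})-w(u)\}\,du\le2\delta^2\Delta,\quad
\int_1^2\mathcal I(\mu_1^u|\mu_0^u)\,du\le\Delta^2 .
$$
By Markov's inequality, outside a set of measure $3\delta$, each of the three integrands in $u$ is at most $1/\delta$ times its bound. Call these levels good.

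At a good level, apply (F3) with $\tau^2=T$, and let $\pi^*$ be the law of $(Z_0,Z_1)$. The reference process $dZ=\frac T2s(Z)dt+\sqrt T\,dB$ has endpoint law $R_T$. By (F1), data processing, and the inequalities of Minkowski and Jensen,
$$
\sqrt{2T\operatorname{KL}(\pi^*\|R_T)}\le w(u_{j-1})+\tfrac T2\Delta\delta^{-5/2}\le w(u)+3\delta\Delta .\qquad\square
$$

### C.2 The Implicit Entropic Solver

This subsection holds on any Polish space. Let $P$ be reversible for a probability measure $m$, and put $R(dx,dy)=m(dx)P(x,dy)$.

**Proposition 1.** Suppose that $\|\widehat r-r\|_{L^1(m)}\le\gamma$, and that a coupling $\pi^*$ of $m$ and $rm$ has $H^*:=\operatorname{KL}(\pi^*\|R)\le H$. Then $1/K\le F\le K$, and $\int F(x,y)P(x,dy)=1$ for every $x$. The second marginal of $FR$ is within $O(\kappa)$ of $rm$ in total variation, and
$$
H_F:=\int F\log F\,dR\le H^*+16\kappa H+\log8 .
$$

*Proof.* Apart from calls to $\mathsf{Price}_j$, the recursion tree at time $t$ has at most $\sum_kt^k/k!=e^t$ vertices in expectation. Induction on $j$ shows that all routines terminate almost surely. Also, $\|\widetilde r-r\|_1\le2\gamma$.

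*Step 1: one round.* Fix $j$. Let $k_j(y,dp)$ be the law of $\mathsf{Price}_j(y)$, and let $m_j=m(dy)k_j(y,dp)$. Define
$$
Qg(x)=\iint e^{-p}g(y,p)\,k_j(y,dp)P(x,dy).
$$
Reversibility gives
$$
\int f\,Qg\,dm=\int e^{-p}g\,Pf\,dm_j. \tag{4}
$$
Let $\phi_t(x)$ and $\psi_t(y,p)$ be the means of $\mathsf{Source}_j(x,t)$ and $\mathsf{Target}_j(y,p,t)$. By Poisson thinning,
$$
\dot\phi_t=-\phi_t\,Q\psi_t,\qquad \dot\psi_t=-\lambda\psi_t\,P\phi_t,\qquad\phi_0=\psi_0=1. \tag{5}
$$
Set $f_j(x,y,p)=e^{-p}\int_0^S\phi_t(x)\psi_t(y,p)\,dt$ and $F_j(x,y)=\int f_j\,k_j(y,dp)$. Then (5) implies
$$
\int F_j(x,y)P(x,dy)=1-\phi_S(x),\qquad
\ell_j(y,p):=\int f_j\,P(y,dx)=\frac{\widetilde r(y)}\gamma\{1-\psi_S(y,p)\}. \tag{6}
$$
With bars denoting averages over $j$, the definition of $\mathsf{Coin}$ gives
$$
F(x,y)=(1-\kappa)\{\bar F(x,y)+\bar\phi_S(x)\}+\kappa .
$$
This proves the bounds on $F$ and the first-marginal identity.

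*Step 2: few sources remain unmatched.* Extend $\pi^*$ and $R$ to $(x,y,p)$ using $k_j$. Their divergence remains $H^*$.

Let $E=\{(y,p):\psi_S<1/2\}$. Since $\int\ell_j\,dm_j\le1$, (6) gives $\int_E\widetilde r\,dm_j\le2\gamma$. Hence $\pi^*(E)\le4\gamma$.

Let $E'=\{x:R(E^c\mid x)\le e^{-L}\}$. By (F5), $\pi^*(E'\times E^c)\le2H/L=2\kappa$, so $m(E')\le2\kappa+4\gamma$.

Put $z=Q\psi_S$. Because $\psi_t$ decreases in $t$, we have $\phi_t\le e^{-tz}$. Outside $E'$ we have $z\ge e^{-2L}/2$, and thus $\phi_S\le\exp(-e^L/2)\le\kappa$. Therefore
$$
\int\phi_S\,dm\le4\kappa. \tag{7}
$$

*Step 3: each round nearly minimizes entropy plus price.* Let $\vartheta=2/(z+1/S)\ge1$. Since $\int_0^S\phi_t\,dt\le\min\{S,1/z\}\le\vartheta$, we have $\log f_j+p\le\log\vartheta$. Multiply by $f_j$, integrate, and apply Jensen's inequality in $p$:
$$
\int F_j\log F_j\,dR+\int p\,\ell_j\,dm_j\le\int\log\vartheta\,dm .
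$$
Now apply (F5) conditionally on $x$ to the function $\log(e^{-p}\psi_S+1/S)$. Its negative is at most $p+\log2$ on $E^c$ and at most $3L$ on $E$. Thus
$$
\int\log\vartheta\,dm\le H^*+\log4+\int p\,r\,dm_j+12\gamma L .
$$
Replacing $r$ by $\widetilde r$ costs at most $2\gamma L$, so
$$
\int F_j\log F_j\,dR+\int p(\ell_j-\widetilde r)\,dm_j\le H^*+\log4+14\gamma L. \tag{8}
$$

*Step 4: prices enforce the target marginal.* Fix $y$ and run its price updates for $J$ rounds. Put $\zeta=\gamma L/\sqrt J$. For any $p^*\in[0,L]$,
$$
(p_{j+1}-p^*)^2\le(p_j-p^*)^2+2\zeta\xi_j(p_j-p^*)+\zeta^2/\gamma^2 .
$$
Summing gives $J^{-1}\sum_j(p^*-p_j)\xi_j\le L/(\gamma\sqrt J)\le\gamma L$.

By (6), $\widetilde r(y)\,\mathbb E[\xi_j\mid p_j]=\ell_j(y,p_j)-\widetilde r(y)$. Let $\bar\ell(y)=J^{-1}\sum_j\int\ell_j\,k_j(y,dp)$, and choose $p^*=L\mathbf 1\{\bar\ell(y)>\widetilde r(y)\}$. Take expectations and integrate against $\widetilde r\,m$, whose mass is at most 2. Together with (8) and convexity, this yields
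$$
\int\bar F\log\bar F\,dR+L\int(\bar\ell-\widetilde r)_+\,dm\le H^*+\log4+16\kappa H. \tag{9}
$$
The first integral is at least $-1/e$, so $\int(\bar\ell-\widetilde r)_+dm=O(\kappa)$. The second marginal of $FR$ has density $(1-\kappa)(\bar\ell+P\bar\phi_S)+\kappa$. By (7), its excess over $r$ has integral $O(\kappa)$, which proves the marginal claim.

Finally, $(b+b')\log(b+b')\le b\log b+b'\log b'+(b+b')\log2$ for $b,b'\ge0$, and $\bar\phi_S\log\bar\phi_S\le0$. By convexity, $H_F\le\int\bar F\log\bar F\,dR+\log2$. Now apply (9). $\square$

The crude bound $e^S$ on the recursion size is doubly exponential in $H$. The next lemma removes one exponential.

Call a draw from a Markov kernel a *launch*. A procedure has *intensity at most $\Lambda$* if, for every bounded measurable $e\ge0$, the expected sum of $e$ over the starting points of its launches is at most $\Lambda\int e\,dm$.

**Lemma 2.** If $x$ and $y$ each have law $m$, then $\mathsf{Coin}(x,y)$ has intensity at most $\Lambda=2(5S^2)^J$.

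*Proof.* Every launch joins a source point $x$ to a target point $y$. Charge it a bounded amount $\omega(x,y)\ge0$, and put
$$
\Omega=\int\omega\,dR,\qquad\omega_1(x)=\int\omega\,P(x,dy),\qquad\omega_2(y)=\int\omega\,P(y,dx).
$$
Let $c_t(x)$ and $c'_t(y,p)$ be the expected charges of $\mathsf{Source}_j(x,t)$ and $\mathsf{Target}_j(y,p,t)$, excluding launches inside price calls. Both are bounded. A Poisson point is visited exactly when no earlier point has stopped the loop. Hence
$$
\dot c=\phi\,(\omega_1+Qc'),\qquad\dot c'=\lambda\psi\,(\omega_2+Pc),\qquad c_0=c_0'=0 .
$$
Define $U=\int c\,Q\psi\,dm$ and $U'=\int\phi\,Qc'\,dm$. By (4) and (5),
$$
\begin{aligned}
\dot U&=\int\phi(\omega_1+Qc')\,Q\psi\,dm-\int e^{-p}\lambda\psi\,P\phi\,Pc\,dm_j,\\
\dot U'&=-\int\phi\,Q\psi\,Qc'\,dm+\int e^{-p}\lambda\psi(\omega_2+Pc)\,P\phi\,dm_j .
\end{aligned}
$$
All terms containing $c$ or $c'$ cancel in the sum. Therefore $U+U'\le2\Omega t$. Since $\lambda\le e^{-p}$,
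$$
\frac d{dt}\int c\,dm\le\Omega+U',\qquad\frac d{dt}\int c'\,dm_j\le\Omega+U .
$$
Both integrals are thus at most $2S^2\Omega$ for $t\le S$.

Let $\chi_j(y)$ be the full expected charge of $\mathsf{Price}_j(y)$, which is bounded by induction. Each launch above triggers at most one such call, at its target point. Applying the preceding bound to $\omega+\chi_j$ shows that the full average charge of either routine is at most $2S^2(\Omega+\int\chi_j\,dm)$.

Now $\chi_1=0$, and $\mathsf{Price}_{j+1}$ consists of $\mathsf{Price}_j$ followed by one call of $\mathsf{Target}_j$. Hence $\Omega+\int\chi_j\,dm\le(1+2S^2)^{j-1}\Omega$. The routine $\mathsf{Coin}$ directly calls each of the three routines at most once, so its charge is at most $(5S^2)^J\Omega$. Take $\omega(x,y)=e(x)+e(y)$. $\square$

### C.3 From Entropy to Displacement

Return to $m=q_0$, and put $\rho_k(x)=\mathbb E[\Phi\mid Z_k=x]$. Both $\rho_k$ and $\Phi_k$ lie in $[1/K,K]$, and
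$$
\int\Phi_k(x,y)P_\eta(x,dy)=\rho_k(x),\qquad\int\Phi_k(y,x)P_\eta(x,dy)=\rho_{k+1}(x). \tag{10}
$$
The *ideal chain* is Algorithm 2 with exact Langevin kernels and exact values of $\Phi_k$ in step 3. Write $\Theta_k(x,y)=\Phi_k(x,y)-\Phi_k(y,x)$. The ideal chain moves from $x$ according to the subprobability kernel $\Theta_k(x,y)_+P_\eta(x,dy)/\rho_k(x)$ and otherwise stays at $x$.

**Proposition 2.** Started from $q_0$, the ideal chain satisfies $X_k\sim\rho_kq_0$. Moreover, $\|X_{N+M}-X_0\|\le V+V'$ for nonnegative random variables with
$$
\|V\|_{L^2}\le(1+O(\kappa))\sqrt{2TH_F}+O(K^{-6}),\qquad\mathbb EV'=O(K^{-6}).
$$

*Proof.* *Step 1: marginals.* The first-marginal identity for $F$ gives $\rho_0=1$. If $X_k\sim\rho_kq_0$, then by reversibility $X_{k+1}$ has density
$$
\rho_k(x)-\int\{\Theta_k(x,y)_+-\Theta_k(y,x)_+\}P_\eta(x,dy)=\rho_{k+1}(x),
$$
where we used antisymmetry and (10).

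By stationarity, $\mathbb E[F(Z_i,Z_{i+N})\mid Z_k=x]$ depends on $(i,k)$ only through $k-i$. The sum defining $\rho_{k+1}-\rho_k$ therefore telescopes, and
$$
|\rho_{k+1}-\rho_k|\le K/M\le\kappa\rho_k. \tag{11}
$$

*Step 2: entropy of the increments.* Define
$$
z_k^+(x,y)=\frac{\Phi_k(x,y)}{\rho_k(x)}-1,\qquad z_k^-(x,y)=\frac{\Phi_k(y,x)}{\rho_{k+1}(x)}-1,
$$
and let $\Psi(z)=(1+z)\log(1+z)-z$. Convexity gives $\mathbb E[\Phi\log\Phi]\le H_F$.

Apply the chain rule for KL to the path law with density $\Phi$, once forward and once backward in time. The reference chain is Markov, so conditioning only on the current state decreases each term. Hence
$$
\sum_k\int\rho_k(x)\Psi(z_k^+)\,dR_\eta\le H_F,\qquad
\sum_k\int\rho_{k+1}(x)\Psi(z_k^-)\,dR_\eta\le H_F. \tag{12}
$$
We have $\Psi(z)\ge z^2/(2+2\kappa)$ for $|z|\le\kappa$, and $\Psi(z)\ge\kappa^2/3$ otherwise.

Let $\mathcal G_k$ be the symmetric set on which all four numbers $|z_k^\pm(x,y)|$ and $|z_k^\pm(y,x)|$ are at most $\kappa$. Since $H_F\le K$ and $1/\kappa\le K$, (12) gives
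$$
\sum_kR_\eta(\mathcal G_k^c)\le12KH_F/\kappa^2\le12K^4. \tag{13}
$$

*Step 3: the net flux.* For a sequence $f=(f_k)$, write $\|f\|_*^2=\sum_k\int f_k^2/\rho_k(x)\,dR_\eta$. We can decompose
$$
\Theta_k=\rho_k(x)z_k^+-\rho_{k+1}(x)z_k^-+\rho_k(x)-\rho_{k+1}(x).
$$
By (11) and (12),
$$
\|\Theta\mathbf 1_{\mathcal G}\|_*\le(1+O(\kappa))\,2\sqrt{2H_F}+\sqrt{2N}K^{3/2}/M .
$$
On $\mathcal G_k$, both $\rho_k(x)$ and $\rho_{k+1}(y)$ equal $(1+O(\kappa))\Phi_k(x,y)$. Thus $\rho_k(x)/\rho_k(y)=1+O(\kappa)$ there.

Exchanging $x$ and $y$ now shows that the positive and negative parts of $\Theta\mathbf 1_{\mathcal G}$ have equal norms up to a factor $1+O(\kappa)$. So $g_k=(\Theta_k)_+\mathbf 1_{\mathcal G_k}$ satisfies
$$
\|g\|_*\le(1+O(\kappa))\,2\sqrt{H_F}+O(K^{3/2}N^{-1/4}). \tag{14}
$$
In particular, $\sum_k\|g_k\|_{L^2(R_\eta)}\le\sqrt{2NK}\,\|g\|_*\lesssim K^2\sqrt N$.

*Step 4: displacement.* Under (1), write $y-x=B_\eta+\Xi$, where $\Xi=\frac12\int_0^\eta s(Z_t)\,dt$. By stationarity and (F4),
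$$
\|\Xi\|_{L^2}\lesssim\eta\sqrt d,\qquad\|y-x\|_{L^4(R_\eta)}\lesssim\sqrt{\eta d}.
$$
Recall that $\eta\le1/N$. Split the total displacement into three parts.

First, consider the moves outside $\mathcal G_k$. By Hölder's inequality and (13), their expected total length is
$$
\lesssim K\sqrt{\eta d}\sum_kR_\eta(\mathcal G_k^c)^{3/4}\lesssim K^4\sqrt d\,N^{-1/4}.
$$

Second, center the moves inside $\mathcal G_k$ by their conditional means. The resulting martingale has second moment at most
$$
\sum_k\int\|y-x\|^2g_k\,dR_\eta\lesssim\eta d\,K^2\sqrt N\le K^2d\,N^{-1/2}.
$$

Third, consider the conditional means $\mathbb E_x[(y-x)g_k]/\rho_k(x)$, where $\mathbb E_x$ refers to (1) started at $x$. For a fixed unit vector $e$, we have $\mathbb E(e\cdot B_\eta)_+^2=\eta/2$. Since $g_k\ge0$, Cauchy–Schwarz gives
$$
\big\|\mathbb E_x[(y-x)g_k]\big\|\le\sqrt{\eta/2}\,(\mathbb E_xg_k^2)^{1/2}+\mathbb E_x[\|\Xi\|g_k].
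$$
Divide by $\rho_k(x)$, evaluate at $x=X_k$, and sum over $k$. The last terms have total expectation $O(K^2\sqrt d\,N^{-1/2})$. Call the sum of the first terms $V$. Since $X_k\sim\rho_kq_0$,
$$
\|V\|_{L^2}\le\sqrt{(N+M)\eta/2}\;\|g\|_*\le\sqrt{(1+\kappa)T/2}\;\|g\|_* .
$$
Now (14) gives the claimed bound on $V$. Let $V'$ be the sum of the norms of the other contributions, and use $\sqrt d\,N^{-1/4}\le K^{-10}$. $\square$

### C.4 Completion of the Proof

Fix a good level. Here $\gamma=\delta^4$, so Proposition 1 applies when $c_0$ is large enough. Since $L=\Delta^2\delta^{-6}$ and $\Delta\ge\delta$, we have $K\ge\max\{\Delta,\delta^{-4}\}$.

*The ideal output.* Lemma 1 and Proposition 1 give
$$
\sqrt{2TH_F}\le W_2(q_0,q_1)+O(\delta\Delta).
$$
By Proposition 2, $\|V\|_{L^2}\le W_2(q_0,q_1)+O(\delta\Delta)$ and $\mathbb EV'=O(\delta^3\Delta)$. The final displacement test therefore fails with probability $O(\delta)$. After the test, the root-mean-square displacement is at most
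$$
\|V\|_{L^2}+(\Delta\delta^{-1/2}\,\mathbb EV')^{1/2}\le W_2(q_0,q_1)+O(\delta\Delta).
$$

Let $\nu$ be the second marginal of $FR_T$. Then $X_{N+M}$ has law $M^{-1}\sum_{i=1}^M\nu P_{i\eta}$. Comparing (1) with the stationary Langevin diffusion of $q_1$, (F1) gives
$$
\operatorname{KL}(q_1\|q_1P_t)\le t\,\mathcal I(q_1|q_0)/8 .
$$
Since $M\eta=TN^{-1/4}$, the law of $X_{N+M}$ is within $O(\kappa)+\Delta N^{-1/8}=O(\delta)$ of $q_1$. Thus the ideal output satisfies (3) with $O(\delta)$ in place of $\varepsilon$.

*Estimated acceptance probabilities.* Let the ideal chain also compute the estimates in step 2, without using them. Each has mean absolute error at most $K/\sqrt{J'}$. The function $(1-b'/b)_+$ is $K^3$-Lipschitz in each argument on $[1/K,K]^2$. Using common uniform variables, the exact and estimated decisions differ at some step with probability at most $4NK^4/\sqrt{J'}=O(\delta^3)$.

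*Launches.* Given $X_k=x$, step 1 makes $K/\rho_k(x)$ trials on average. The trial pairs therefore have expected counting measure $KR_\eta$. The retained pair has law $\Phi_kR_\eta\le KR_\eta$. By stationarity and Lemma 2, the entire ideal run has intensity at most
$$
\Lambda'=2NK(1+2J')(3+\Lambda).
$$
Set the permitted number of launches to $\lceil\Lambda'/\delta^3\rceil$. It is exceeded with probability at most $\delta^3$.

*The estimated score.* Each launch lasts a multiple of $\eta$ that is at most $2T\le1$. Let the Euler step $h$ be the largest number of the form $\eta/k$, $k\in\mathbb N$, not exceeding $(\delta^3/(d\Lambda'))^2$. By the spectral theorem and (F4), the stationary diffusion satisfies
$$
\mathbb E\|s(Z_t)-s(Z_0)\|^2=2\sum_i\langle s_i,(I-P_t)s_i\rangle_{q_0}\le t\,\mathbb E_{q_0}\|\nabla s\|_F^2\lesssim td^2 .
$$
Let $e(x)$ be the total variation distance between the exact and Euler path laws on $[0,1]$ started at $x$. By (F1) and Pinsker's inequality,
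$$
\int e\,dq_0\lesssim\varepsilon_{\rm score}+d\sqrt h .
$$
Couple each launch maximally until the first discrepancy. The probability of any such discrepancy is at most $\Lambda'\int e\,dq_0$, which is $O(\delta^3)$ when $\varepsilon_{\rm score}\le\delta^3/\Lambda'$.

The real and ideal outputs consequently agree except with probability $O(\delta^3)$. Both lie within $\Delta/\sqrt\delta$ of $X$, so the root-mean-square displacement changes by $O(\delta\Delta)$. Taking $\delta$ to be a sufficiently small constant multiple of $\varepsilon$ proves (3).

Each launch and each coin needs $O(d/h+J)$ operations of its own. The total is therefore polynomial in $d$, $K$, and $\Lambda$. Finally,
$$
\log K+\log\Lambda\lesssim JL\lesssim\Delta^2\delta^{-22},
$$
which gives the budget $\mathcal B$ and ensures that $1/\mathcal B\le\delta^3/\Lambda'$. $\square$

## D Proof of Theorem 2

We use three standard cap bounds. For $z$ uniform on the unit sphere of $\mathbb R^k$, a unit vector $e$, and $0<t\le1$,
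$$
\mathbb P(e\cdot z\ge t)\le e^{-kt^2/2},\qquad\mathbb P(\|z-e\|\le t)\le t^{k-1},\qquad\mathbb P(e\cdot z>1/2)\ge2^{-k}.
$$

*Step 1: the instance.* Put $D=\Delta\sigma_0\le1/100$. Draw $4^d$ independent pairs $(y_i,y_i')$. Here $y_i$ is uniform on the unit sphere, and its *twin* $y_i'$ is uniform among sphere points at distance $D$ from it. The pair is exchangeable.

Let $\mathbb P(C=1)=3/4$. Independently of $A$, the outcome is uniform on $\{y_i\}$ given $C=0$ and uniform on $\{y'_i\}$ given $C=1$. The propensities are $0.9$ and $0.1$, respectively. Then $\mu_0$ gives the primed points total mass $1/4$, while $\mu_1$ gives them mass $3/4$. Hence $W_\infty(\mu_0,\mu_1)\le D$ and $r\le3$.

Let $z$ be one member of a pair and $z^*$ the other. Write $z^*=(1-D^2/2)z+D\sqrt{1-D^2/4}\,w$, with $w$ uniform on the unit sphere of $z^\perp$. If $x\cdot z\ge\|x\|/4>0$, then $x\cdot z^*\ge x\cdot z$ forces $x\cdot w\ge D\|x\|/8$. For such $x$,
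$$
\mathbb P(x\cdot z^*\ge x\cdot z\mid z)\le\mathfrak p:=e^{-(d-1)D^2/128}=e^{-\Theta(\Delta^2)}. \tag{15}
$$

*Step 2: the estimates.* Call $z$ *aligned* with $x$ if $x\cdot z>\|x\|/2$. Call a support point *exposed* at $x$ if it is aligned and $x\cdot z\ge x\cdot z^*$.

Let $\upsilon$ be the uniform law on the sphere, and let $\varphi$ be the Gaussian density at a given level $\varsigma\ge\sigma_0$. Replace the unnormalized posterior $\varphi(x-z)\mu_j(dz)$ by
$$
\varphi(x-z)\big\{\mathbf 1_{\text{exposed}}\,\mu_j(dz)+\mathbf 1_{\text{not aligned}}\,\upsilon(dz)\big\}.
$$
Let $\widehat q_j(x)$ be its mass and $\widehat u_j(x)$ its normalized mean. The estimates are $\widehat s_j=(\widehat u_j-x)/\varsigma^2$ and $\widehat r=\min\{\widehat q_1/\widehat q_0,3\}$.

Integrate the vector $(1,z)$ against the difference of the true and modified measures. Let $\mathcal D_j$ be the integral over $x$ of its norm. By (15), the aligned but unexposed points contribute $O(\mathfrak p)$ to $\mathbb E\mathcal D_j$.

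For the remaining points, put $\bar q(x)=\int\varphi(x-z)\upsilon(dz)$. On the sphere, $\varphi(x-z)$ increases with $x\cdot z$. The third cap bound therefore gives $\varphi(x-z)\le2^d\bar q(x)$ whenever $z$ is not aligned.

The nonaligned contribution is a convex combination of two centered averages of $4^d$ independent terms. Each term has second moment at most $2^{d+1}\bar q(x)^2$, so the expected norm is $O(2^{-d/2}\bar q(x))$. Since $2^{-d/2}\le\mathfrak p$, we obtain $\mathbb E\mathcal D_j=O(\mathfrak p)$.

All posterior means lie in the unit ball. Hence the squared normalized score error is $O(\mathcal D_j/\varsigma^2)=O(d\mathcal D_j)$, and the ratio error is $O(\mathcal D_0+\mathcal D_1)$. In the first setting, Markov's inequality and a union bound show that all estimates are admissible except with probability $O(d\,e^{3c_1\Delta^2}\mathfrak p)$. This is $o(1)$ when $c_1$ is small.

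*Step 3: the twin stays hidden.* With probability $3/4$, the input is $X=y_I+\sigma G$ for a uniform index $I$. Condition on this event and on all randomness other than $y_I'$, representing observations by their labels and indices. With probability $1-o(1)$, no observation uses index $I$.

Simulate the algorithm after deleting $y_I'$ and declaring $y_I$ exposed whenever it is aligned. The simulated queries and output do not depend on $y_I'$.

If $y_I'$ is not exposed at a query, the simulated answer is correct. Indeed, $y_I$ can be aligned and unexposed only when $y_I'$ is exposed.

If $y_I'$ is exposed at $x$, then $x\cdot y_I\ge(1/2-D)\|x\|\ge\|x\|/4>0$. By (15), exposure at any fixed $x$ has probability at most $\mathfrak p$. So with $Q_0$ queries, except with probability $(Q_0+1)\mathfrak p+o(1)$, the two runs agree and $y_I'$ is not exposed at $\widehat X$.

*Step 4: the test.* Define
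$$
E=\bigcup_i\{x:\|x-y_i'\|\le0.02,\ x\cdot y_i'\ge x\cdot y_i\}.
$$
Since $\|\sigma G\|\le0.02$ with probability $1-o(1)$, a Gaussian tail bound gives $q_1(E)\ge3/4-e^{-\Delta^2/16}-o(1)$.

Suppose that the input is unprimed, $\|\sigma G\|\le0.02$, $\|\widehat X-X\|\le0.01$, and $\widehat X$ lies in the $i$th set of the union. Then $\|y_i'-y_I\|\le0.05$, and $y_i'$ is exposed at $\widehat X$. The second cap bound excludes all $i\ne I$, except with probability $4^d20^{-(d-1)}$. Step 3 excludes $i=I$.

For every instance,
$$
\operatorname{TV}(\mathcal L(\widehat X),q_1)+\mathbb P(\|\widehat X-X\|>0.01)\ge q_1(E)-\mathbb P(\widehat X\in E,\ \|\widehat X-X\|\le0.01).
$$
The right side is at most 1, and its average over instances is at least
$$
\tfrac12-(Q_0+1)\mathfrak p-e^{-\Delta^2/16}-o(1).
$$
For small $c_1$ and large $d$, this exceeds $0.45$ in both settings. By Step 2, some instance with admissible estimates attains $0.4$. $\square$

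## E Proof of Theorem 3

Condition on $\sigma$ and the auxiliary split. By Tweedie's formula, the population minimizer of the denoising loss is $u^*(x)=x+\sigma^2s(x)$. The excess loss of $u$ is $\mathbb P(A=a)\|u-u^*\|_{L^2(q_0)}^2$, and each summand lies in $[0,4d]$. Hoeffding's inequality and a union bound over $\mathcal U$ give the score bound.

For the ratio, the ideal loss is
$$
\mathbb E_{q_0}f^2-2\mathbb E_{q_1}f=\|f-r\|_{L^2(q_0)}^2-\|r\|_{L^2(q_0)}^2 .
$$
Let $m_f(c)$ and $\widehat m_f(c)$ be the means of $f(Y+\sigma G)$ under the true and fitted conditional outcome laws. Conditioning on $C$ shows that the expectation of the bracket in (2) is
$$
\mathbb E_{q_1}f+\mathbb E_C[(\widehat\alpha/\alpha-1)(m_f-\widehat m_f)].
$$
The map $y\mapsto\mathbb Ef(y+\sigma G)$ is $1/(\pi_{\min}\sigma)$-Lipschitz. By Kantorovich duality and Cauchy–Schwarz, the second term has absolute value at most $\varepsilon_\alpha\varepsilon_{\rm pred}/(\pi_{\min}\sigma)$.

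Apply Hoeffding's inequality to both sums in (2) and to $\widehat\pi$. Uniformly over $\mathcal R$, the objective differs from the ideal loss by at most
$$
\frac{2\varepsilon_\alpha\varepsilon_{\rm pred}}{\pi_{\min}\sigma}+O\big(\pi_{\min}^{-3}\sqrt{\ell_n/n}\big).
$$
All these events hold together with probability at least $1-1/n$. Empirical optimality doubles the displayed error, and the $L^2(q_0)$ norm dominates the $L^1(q_0)$ norm. This proves the ratio bound.

Since $1/\mathcal B\le\varepsilon^4/c_0$, the final conditions of the theorem imply both accuracy requirements of Theorem 1. $\square$
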